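# The Price of Removing the Planning-Time Shift from Predicted-Flow Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Predicted-flow control barrier functions (P-CBFs) certify the trajectory predicted under a parametrized control plan. Their known feasibility guarantees use an extra state, the planning-time shift. This article asks when the shift can be removed from a plan that is linear in its parameters, and at what cost. First, the plans that are valid without a shift on a family of test problems are characterized, assuming nonredundant parameters or a polytopic parameter set. A linearly independent partition of unity, with each coefficient ranging over the input set, qualifies exactly when it is the law of a Markov chain. Splines never qualify. A Poisson basis gives a valid fixed-horizon P-CBF pair for every control-affine system whose backup set tolerates small inputs. However, it uses order $\varepsilon^{-2}$ coefficients for accuracy $\varepsilon$, whereas splines with a shift use order $\varepsilon^{-1}$. The main results show that this squaring is unavoidable, already for a scalar-input test system. It applies to every convex-combination plan whose coefficients range over the input set, even with constraint tightening of size $\varepsilon$. Without tightening, it also applies to the number of facets of every nonredundant polytopic parametrization. Finally, if zero is interior to the input set, then the squaring can be avoided with a semi-infinite constraint, or with $O(\varepsilon^{-1-\nu})$ affine constraints in auxiliary variables, for any $\nu>0$.

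**INDEX TERMS** Constrained control, control barrier functions, positive systems, predictive control for nonlinear systems.

## I. INTRODUCTION

A control barrier function (CBF) reduces safety to an inequality that is affine in the control [2]. Under input limits, it is hard to ensure that this inequality has a solution. Safari and Hoagg [1] place the barrier on a predicted flow, and they update the parameter $\theta$ of the control plan through a convex optimization. Two candidate P-CBFs keep the predicted flow in a safe set and make it end in a backup set.

Because this pair is hard to verify, [1] adds a planning-time shift $\gamma$. The choice $\dot\theta=0$, $\dot\gamma=1$ continues the current plan, and it is feasible for every plan until the horizon is used up [1, Theorem 3]. The later work [3] keeps the horizon fixed by blending the plan into a backup control, but it retains the shift. The method in [4] has no shift, and its feasibility is conditional. In [5], the parameter is a constant reference for a given stabilizing feedback, so there is nothing to shift.

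The shift makes the plan nonlinear in its parameters. Without it, a linear system with convex constraints and a linear plan has a convex certified set. This raises the following question. *Which plans need no planning-time shift, and how much larger must they be?*

Model predictive control offers a partial answer. Recursive feasibility is usually proved by reusing the tail of the previous plan [6]. Move blocking can destroy this property [7], whereas Laguerre and other exponential bases preserve it [8], [9]. These are sufficient conditions. This article proves a converse and determines the cost.

The table gives the size needed to reproduce admissible maneuvers within $\varepsilon$. The upper bounds hold for control-affine systems under Assumption 1 below. The last two rows also assume that zero is interior to the input set $\mathcal U$. The lower bounds concern plans that are valid on every safe set in a family of scalar-input test problems.

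| Plan and parameter set | Shift | Size |
|---|---|---|
| Degree-one B-splines, $\Theta=\mathcal U^p$ | yes | $p\asymp\varepsilon^{-1}$ |
| Best convex-combination plan, $\Theta=\mathcal U^p$, tightening up to $\varepsilon$ allowed | no | $p\asymp\varepsilon^{-2}$ |
| Best nonredundant plan with a polytope $\Theta$, no tightening | no | $\asymp\varepsilon^{-2}$ facets |
| Damped Fourier plan, semi-infinite constraint | no | $O(\varepsilon^{-1})$ parameters |
| Damped Fourier plan, polytope with auxiliary variables | no | $O(\varepsilon^{-1-\nu})$ facets |

The lower bounds have two classical relatives. Godunov's theorem limits linear monotone schemes for the transport equation to first order [14]. The bound in the second row is similar in spirit, but it allows the parameter update to depend arbitrarily on the plan and on the safe set. The Erlang law is the least variable phase-type law of a given order [12], [13]. The bound in the third row needs a local version of this fact, which assumes nothing about tails or moments; that version is proved here. The link between invariant polytopes and positive systems is standard [10], [11]. The last row uses the extended formulations in [16].

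Section II recalls P-CBFs, and Section III states the problem. Section IV characterizes the plans that need no shift. Section V proves the lower bounds, and Section VI shows how to circumvent them.

## II. PREDICTED-FLOW CONTROL BARRIER FUNCTIONS

Consider
$$\dot x=F(x,u)\triangleq f(x)+g(x)u,\tag{1}$$
where $f$ and $g$ are continuously differentiable, and all solutions considered exist on $[0,T]$. The input set $\mathcal U\subset\mathbb R^m$ is a convex polytope with nonempty interior, and $0\in\mathcal U$.

A *plan* consists of a continuous $\Phi\colon[0,T]\to\mathbb R^{m\times d}$ and a compact convex set $\Theta\subset\mathbb R^d$ such that
$$u_\theta(\tau)\triangleq\Phi(\tau)\theta\in\mathcal U\quad\text{for all }(\tau,\theta)\in[0,T]\times\Theta.$$
We also write $u_\omega=\Phi\omega$ for $\omega\notin\Theta$. The plan is *nonredundant* if $\Theta$ has nonempty interior and $\theta\mapsto u_\theta$ is injective. The tangent cone of $\Theta$ at $\theta$ is $\operatorname{Tan}_\Theta(\theta)$.

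**Example 1.** A *convex-combination plan* has the form
$$u_\theta=\sum_{i=1}^p\theta_i\beta_i,\qquad \beta_i\ge0,\qquad\sum_{i=1}^p\beta_i\le1,\qquad\Theta=\mathcal U^p.$$
Any remaining weight is assigned to the zero input. The construction in [1, Example 1] has $\sum_i\beta_i=1$, and its implementation uses degree-one B-splines. There, $\mathcal U^p$ is either imposed inequality by inequality or approximated by a soft minimum. ▲

The predicted flow $\phi(\cdot;x,\theta)$ solves (1) from $x$ with input $u_\theta$. Let $h_{\rm s}$ and $h_{\rm b}$ be continuously differentiable, with zero-superlevel sets $\mathcal C_{\rm s}\supset\mathcal C_{\rm b}$. A *margin* is a nondecreasing, continuously differentiable $\eta\colon[0,T]\to[0,\infty)$. Define
$$\psi_{\rm m}(x,\theta)\triangleq\min_{\tau\in[0,T]}\big[h_{\rm s}(\phi(\tau;x,\theta))-\eta(\tau)\big],\qquad\psi_{\rm t}(x,\theta)\triangleq h_{\rm b}(\phi(T;x,\theta)),$$
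and let $\Psi\triangleq\{(x,\theta)\colon\theta\in\Theta,\ \psi_{\rm m}\ge0,\ \psi_{\rm t}\ge0\}$. The candidates in [1] have $\eta=0$, which we assume unless stated otherwise.

For $\dot x=F(x,\hat u)$ and $\dot\theta=\hat\omega$, the predicted flow varies at the rate
$$\xi(\tau)\triangleq\frac{\partial\phi}{\partial x}F(x,\hat u)+\frac{\partial\phi}{\partial\theta}\hat\omega.$$
By Danskin's theorem, as in [1, Propositions 2 and 4], the directional derivatives are
$$D\psi_{\rm m}=\min_{\tau\in\mathcal T}h_{\rm s}'(\phi(\tau))\xi(\tau),\qquad D\psi_{\rm t}=h_{\rm b}'(\phi(T))\xi(T),\tag{2}$$
where $\mathcal T$ is the set of minimizers in $\psi_{\rm m}$.

**Definition 1.** The pair $(\psi_{\rm m},\psi_{\rm t})$ is *valid* if there exist extended class-$\mathcal K$ functions $\alpha_{\rm s},\alpha_{\rm b}$ such that for all $(x,\theta)\in\Psi$, some $(\hat u,\hat\omega)\in\mathcal U\times\operatorname{Tan}_\Theta(\theta)$ satisfies
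$$D\psi_{\rm m}+\alpha_{\rm s}(\psi_{\rm m})\ge0,\qquad D\psi_{\rm t}+\alpha_{\rm b}(\psi_{\rm t})\ge0.$$

This is [1, Definition 4] with no rate limit on $\hat\omega$, and with the barrier inequality for $\Theta$ reduced to its boundary form. Both relaxations strengthen the lower bounds. The polytopic constructions below also satisfy the full barrier inequality for each facet.

## III. PROBLEM FORMULATION

The positive results use the following assumption.

**Assumption 1.** There exist $\delta\in(0,1]$ and extended class-$\mathcal K$ functions $\alpha_{\rm s},\alpha_{\rm b}$ such that for all $(x,u)\in\mathcal C_{\rm b}\times\delta\mathcal U$,
$$h_{\rm s}'(x)F(x,u)+\alpha_{\rm s}(h_{\rm s}(x))\ge0,\qquad h_{\rm b}'(x)F(x,u)+\alpha_{\rm b}(h_{\rm b}(x))\ge0.$$

**Remark 1.** Suppose that $\mathcal C_{\rm b}$ is compact and $h_{\rm s}>0$ on $\mathcal C_{\rm b}$. If $L_fh_{\rm b}>0$ wherever $h_{\rm b}=0$, then Assumption 1 holds with small $\delta$ and large linear gains.

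The strict CBF condition in [1, Assumption 1] reduces to this case. A partition of unity gives a smooth $\mathcal U$-valued feedback $u_{\rm b}$ with $h_{\rm b}'F(x,u_{\rm b}(x))>0$ wherever $h_{\rm b}=0$. Write $u=v+(1-w)u_{\rm b}(x)$, where the new input $(v,w)$ satisfies $w\in[0,1]$ and $v\in w\mathcal U$. The resulting control-affine system has the same trajectories, and its drift is $F(x,u_{\rm b}(x))$.

The negative results use a simple vehicle.

**Example 2.** For $\rho\in\{1,2\}$, the *slalom system* $\Sigma_\rho$ is
$$\dot s=1,\qquad y^{(\rho)}=u,$$
where $s\in\mathbb R$ is the forward position and $y\in\mathbb R^m$ is the lateral position. A *course* is a pair
$$h_{\rm s}=a(s)+b(s)^\top y,\qquad h_{\rm b}=s-s_{\rm b}.$$
Here, $a$ and $b$ are continuously differentiable, $|b|\le1$, and $a>0$ wherever $b=0$. In addition, $b=0$ and $a'\ge0$ on $[s_{\rm b},\infty)$. Every course satisfies Assumption 1 with $\delta=1$. ▲

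Fix $T_0\in(0,T)$. A *maneuver* is a measurable $u^*\colon[0,T]\to\mathcal U$ that vanishes on $(T_0,T]$. Let $\mathcal Iu(\tau)\triangleq\int_0^\tau u$.

**Definition 2.** A plan has *$\rho$-accuracy* $\varepsilon$ if for every maneuver $u^*$, there exists $\theta\in\Theta$ such that $|\mathcal I^\rho(u_\theta-u^*)|\le\varepsilon$ on $[0,T]$.

For $\Sigma_\rho$, this quantity is the lateral distance between the predicted flow and the maneuver. The next result shows that 1-accuracy has the same meaning for (1).

**Proposition 1.** Let $\mathcal X$ be a compact set of states. There exists $C>0$ with the following property. If a plan has 1-accuracy $\varepsilon\le1/C$, and a maneuver generates a trajectory $x^*$ in $\mathcal X$, then some $\theta\in\Theta$ satisfies $|\phi(\cdot;x^*(0),\theta)-x^*|\le C\varepsilon$ on $[0,T]$.

*Proof.* Let $\theta$ be given by Definition 2. Then,
$$\phi-x^*=\mathcal I\big[F(\phi,u_\theta)-F(x^*,u_\theta)\big]+\mathcal I\big[g(x^*)(u_\theta-u^*)\big].$$
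Since $g(x^*(\cdot))$ is Lipschitz, integration by parts shows that the last term is $O(\varepsilon)$. Gronwall's inequality gives the bound as long as $|\phi-x^*|\le1$, and hence on $[0,T]$ for small $\varepsilon$. ∎

Thus, a state is certified if some maneuver keeps it in $\mathcal C_{\rm s}$ and ends in $\mathcal C_{\rm b}$, both with clearance greater than $C\varepsilon$.

**Problem 1.** Characterize the plans for which $(\psi_{\rm m},\psi_{\rm t})$ is valid regardless of the safe set, and find the smallest size of such a plan with accuracy $\varepsilon$.

## IV. PLANS THAT NEED NO SHIFT

### A. CHARACTERIZATION

**Definition 3.** A plan is *shift closed* if for every $\theta\in\Theta$, the function $u_\theta$ is continuously differentiable and $u_\theta'=u_{\hat\omega}$ for some $\hat\omega\in\operatorname{Tan}_\Theta(\theta)$.

The next result is the continuous-time form of the tail argument in [6], [9].

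**Proposition 2.** Let Assumption 1 be satisfied. If the plan is shift closed and $u_\theta(T)\in\delta\mathcal U$ for all $\theta\in\Theta$, then $(\psi_{\rm m},\psi_{\rm t})$ is valid.

*Proof.* Let $(x,\theta)\in\Psi$, let $\hat u=u_\theta(0)$, and let $\hat\omega$ be given by Definition 3. Both $\xi$ and $\partial\phi/\partial\tau$ solve
$$\xi'=\frac{\partial F}{\partial x}(\phi,u_\theta)\xi+g(\phi)u_\theta',\qquad\xi(0)=F(x,u_\theta(0)),$$
so they are equal. Hence, $h_{\rm s}'(\phi)\xi$ is the derivative of $h_{\rm s}(\phi(\tau))$, which is nonnegative at each minimizer in $[0,T)$. At $\tau=T$, we have $(\phi(T),u_\theta(T))\in\mathcal C_{\rm b}\times\delta\mathcal U$. Thus, Assumption 1 and (2) yield both inequalities in Definition 1. ∎

For the converse, we place many gates along the predicted flow.

**Lemma 1.** Assume the plan is nonredundant or $\Theta$ is a polytope. Let $\eta$ be a margin, and assume $(\psi_{\rm m},\psi_{\rm t})$ is valid on every course of $\Sigma_\rho$. Then, for each $\theta\in\Theta$, there exists $(\hat u,\hat\omega)\in\mathcal U\times\operatorname{Tan}_\Theta(\theta)$ such that
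$$e\triangleq\hat u-u_\theta+\mathcal Iu_{\hat\omega}\tag{3}$$
has the property that each component of $\mathcal I^{\rho-1}e(\tau)$ is at most $\eta'(\tau)$ in magnitude on $[0,T]$.

*Proof.* Let $x=0$, so the predicted lateral position is $\bar y=\mathcal I^\rho u_\theta$. For $N\ge2$, let $\tau_j=jT/N$ for $0<j<N$, and let $b_j$ cycle through the $2m$ signed coordinate vectors. Choose $s_{\rm b}\in(\tau_{N-1},T)$.

Let $b$ be smooth and supported in $(0,s_{\rm b})$, with $|b|\le1$ and $b(\tau_j)=b_j$. Let $\chi\ge0$ be smooth, zero exactly at the points $\tau_j$, and constant on $[s_{\rm b},\infty)$. Set $a=\eta+\chi-b^\top\bar y$ on $[0,T]$, and extend $a$ to obtain a course.

On this course, $h_{\rm s}(\phi(\tau))-\eta(\tau)=\chi(\tau)$. Thus, $(0,\theta)\in\Psi$, $\psi_{\rm m}=0$, and $\mathcal T=\{\tau_j\}$. The $s$-component of $\xi$ is $1$, and its $y$-component is $\bar y'+\mathcal I^{\rho-1}e$. Hence, (2) gives
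$$D\psi_{\rm m}=\min_j\big[\eta'(\tau_j)+b_j^\top\mathcal I^{\rho-1}e(\tau_j)\big].$$
Validity provides $(\hat u,\hat\omega)$ such that $E_N\triangleq\mathcal I^{\rho-1}e$ satisfies $b_j^\top E_N(\tau_j)\ge-\eta'(\tau_j)$ for all $j$.

The functions $E_N$ lie in one finite-dimensional space of continuous functions. If they were unbounded, then a subsequence of $E_N/\|E_N\|_\infty$ would converge to a nonzero function whose components are both nonnegative and nonpositive. Thus, they are bounded, and a subsequence converges uniformly to a function $E$ whose components are at most $\eta'$ in magnitude.

Finally, the attainable functions $\mathcal I^{\rho-1}e$ form an affine image of the closed set $\mathcal U\times\operatorname{Tan}_\Theta(\theta)$. Either this set is a polyhedron or the affine map is injective. In both cases, the image is closed, so it contains $E$. ∎

**Theorem 1.** Assume the plan is nonredundant or $\Theta$ is a polytope, and let $\rho\in\{1,2\}$. Then, $(\psi_{\rm m},\psi_{\rm t})$ is valid on every course of $\Sigma_\rho$ if and only if the plan is shift closed. Furthermore:

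(a) A nonredundant plan is shift closed if and only if there is a matrix $A$ such that $\Phi(\tau)=\Phi(0){\rm e}^{A\tau}$ and ${\rm e}^{At}\Theta\subseteq\Theta$ for all $t\ge0$.

(b) Consider a convex-combination plan whose functions $\beta_i$ are linearly independent and sum to one. It is shift closed if and only if $[\beta_1(\tau)\ \cdots\ \beta_p(\tau)]$ is the law at time $\tau$ of a time-homogeneous Markov chain on $p$ states.

*Proof.* Sufficiency is Proposition 2 with $\delta=1$. For necessity, Lemma 1 with $\eta=0$ gives $e=0$, that is, $u_\theta=\hat u+\mathcal Iu_{\hat\omega}$.

To prove (a), let the plan be shift closed. Since $\Theta$ spans $\mathbb R^d$, differentiation maps $\{u_\theta\colon\theta\in\mathbb R^d\}$ into itself. Injectivity gives a unique $A$ with $\Phi'=\Phi A$, and $\hat\omega=A\theta$. By Nagumo's theorem [10], $A\theta\in\operatorname{Tan}_\Theta(\theta)$ on $\Theta$ if and only if $\Theta$ is invariant under ${\rm e}^{At}$. This proves both directions.

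To prove (b), let the plan be shift closed. The row vector $\beta$ satisfies $\beta'=\beta Q$ for a unique $Q$, and $\hat\omega_i=\sum_jQ_{ij}\theta_j$. Since $\sum_i\beta_i=1$, the rows of $Q$ sum to zero. Let $v$ minimize a nonzero linear functional over $\mathcal U$, and let $v'\in\mathcal U$ be a point that does not. Set $\theta_j=v'$, and set all other coefficients to $v$. For $i\ne j$, we get $\hat\omega_i=Q_{ij}(v'-v)$, so tangency implies $Q_{ij}\ge0$. Thus, $Q$ is a Markov generator. Conversely, if $Q$ is a generator, then ${\rm e}^{Qt}$ is stochastic and preserves $\mathcal U^p$. ∎

**Remark 2.** In part (a), each $u_\theta$ extends to a bounded analytic function on $[0,\infty)$, so it cannot equal a nonconstant polynomial on an interval. Thus, a B-spline plan of positive degree fails on some course for every $\Theta$ with nonempty interior. This includes the soft-minimum set in [1]. For that plan, the shift is necessary.

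### B. THE POISSON PLAN

Let $\lambda\triangleq2p/(T+T_0)$. The *Poisson plan* is the convex-combination plan with
$$\beta_i(\tau)={\rm e}^{-\lambda\tau}\frac{(\lambda\tau)^{i-1}}{(i-1)!},\qquad i=1,\ldots,p.$$
It corresponds to a chain that visits $1,\ldots,p$ in order and then applies the zero input.

**Theorem 2.** Let $\rho\in\{1,2\}$. The following hold:

(a) The degree-one B-spline plan with uniform knots has $\rho$-accuracy $O(p^{-\rho})$.

(b) The Poisson plan has $\rho$-accuracy $O(p^{-\rho/2})$.

(c) Let Assumption 1 be satisfied. For all $p\ge p_0(\delta,T_0,T)$, the Poisson plan gives a valid pair. A feasible choice is
$$\hat u=\theta_1,\qquad\hat\omega_i=\lambda(\theta_{i+1}-\theta_i),\qquad\theta_{p+1}\triangleq0.\tag{4}$$

*Proof.* Parts (a) and (b) are proved in the appendix. For (c), note that $\beta_1'=-\lambda\beta_1$ and $\beta_i'=\lambda(\beta_{i-1}-\beta_i)$ for $i>1$. Thus, $u_\theta'=u_{\hat\omega}$. Also, $\theta+\hat\omega/\lambda=(\theta_2,\ldots,\theta_p,0)\in\Theta$, so the plan is shift closed.

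The sum $\sum_i\beta_i(T)$ is the probability that a Poisson variable with mean $\lambda T$ is less than $p$. Chebyshev's inequality shows that it is $O(1/p)$. Thus, $u_\theta(T)\in\delta\mathcal U$ for large $p$, and Proposition 2 applies. ∎

**Remark 3.** Since $\theta+\hat\omega/\lambda\in\Theta$, the choice (4) satisfies the barrier inequality for each facet of $\Theta$ with gain $\lambda$.

It also works with the soft minimum in [1] if $\mathcal U=-\mathcal U$ and its inequalities are listed in symmetric pairs. In this case, the parameter barrier $k$ is a decreasing function of $\sum_iV(\theta_i)$, where $V$ is convex and even. Convexity gives
$$\sum_iV'(\theta_i)\hat\omega_i\le\lambda\sum_i[V(\theta_{i+1})-V(\theta_i)]=\lambda[V(0)-V(\theta_1)]\le0,$$
so $k'(\theta)\hat\omega\ge0$. Thus, with no rate limit, the P-CBF pair assumption of [1, Corollary 2] holds.

## V. LOWER BOUNDS

In this section, $m=1$ and $\mathcal U=[-1,1]$. The letters $c$ and $C$ denote positive absolute constants. In the proofs, time and $y$ are rescaled so that $T_0=1$. For an interval $W$, let $W^{\rm c}\triangleq[0,7/8]\setminus W$.

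The next result shows that an accurate plan contains narrow pulses.

**Lemma 2.** For each $\varsigma\in(0,1/12]$, there exists $K>0$ with the following property. Assume $T_0=1$, the plan has $\rho$-accuracy $\varepsilon$, and $\ell\triangleq K\varepsilon^{1/\rho}\le1/400$. Then, for each interval $W\subset[1/4,3/4]$ of length $\ell$, there exists $\theta\in\Theta$ such that $q\triangleq(1+u_\theta)/2\ge0$ satisfies
$$\int_Wq\ge\frac\ell4,\qquad\int_{W^{\rm c}}q\le\varsigma\ell.$$

*Proof.* Let $W_0$ be the middle third of $W$. Let $u^*=1$ on $W_0$ and $u^*=-1$ on the rest of $[0,1]$, and choose $\theta$ by Definition 2. If $w$ is smooth and vanishes near $1$, then integration by parts gives
$$\Big|\int_0^1w(u_\theta-u^*)\Big|\le\varepsilon\|w^{(\rho)}\|_1.\tag{5}$$
Apply (5) to two functions with values in $[0,1]$. The first equals $1$ on $W_0$ and is supported in $W$. The second equals $1$ on $W^{\rm c}$ and vanishes on $W_0$ and near $1$. Both can be chosen with $\|w^{(\rho)}\|_1\le C\ell^{1-\rho}$. The error in (5) is then at most $CK^{-\rho}\ell$, which is at most $\varsigma\ell$ for large $K$. ∎

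### A. CONVEX-COMBINATION PLANS

The next result requires neither linear independence nor smoothness of the basis. It also allows the safe set to be tightened along the horizon.

**Theorem 3.** Let $\mathcal U=[-1,1]$ and $\rho\in\{1,2\}$, and consider a convex-combination plan with $\rho$-accuracy $\varepsilon$. Then,
$$p\ge cT_0\,\varepsilon^{-1/\rho}.$$
If, in addition, there is a margin with $\eta(T_0)\le\varepsilon$ such that $(\psi_{\rm m},\psi_{\rm t})$ is valid on every course of $\Sigma_\rho$, then
$$p\ge cT_0^2\,\varepsilon^{-2/\rho}.$$

The proof slides a test function along the horizon and maximizes its integral against the plans. Accuracy makes this maximum almost constant, and validity prevents it from increasing quickly. However, a small basis forces it to oscillate.

*Proof.* Fix a smooth $w_0$ supported in $[-3,3]$ with $w_0(t)=t$ on $[-2,2]$. Let
$$\varsigma_1\triangleq\frac1{2\max\{\|w_0\|_\infty,\|w_0'\|_\infty\}},$$
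and let $\ell$ be given by Lemma 2 with $\varsigma=\varsigma_1/16$. If $\ell>1/400$, then both claims follow from $p\ge1$ with small $c$. Thus, assume $\ell\le1/400$.

*Step 1: The basis is localized.* Choose at least $1/(4\ell)$ disjoint intervals of length $\ell$ in $[1/4,3/4]$, and call them windows. An index $i$ *belongs to* the window $W$ if
$$\mu_i\triangleq\int_W\beta_i>0,\qquad\int_{W^{\rm c}}\beta_i\le\varsigma_1\mu_i.$$
Since $\varsigma_1<1$, no index belongs to two windows.

The pulse for $W$ has the form $q=\beta_0/2+\sum_it_i\beta_i$, where $\beta_0\triangleq1-\sum_i\beta_i$ and $t_i\in[0,1]$. The pulse for any other window is also at least $\beta_0/2$, so $\int_W\beta_0/2\le\varsigma\ell$. The indices that do not belong to $W$ contribute at most $\varsigma_1^{-1}\int_{W^{\rm c}}q\le\ell/16$ to $\int_Wq$. Hence, the indices that belong to $W$ have total mass at least
$$\ell/4-\ell/16-\ell/16=\ell/8.$$
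In particular, each window has an index, which proves the first claim. Summing over all indices that belong to a window and using the Cauchy–Schwarz inequality yields
$$\sum_i\mu_i\ge\frac1{32},\qquad\sum_i\mu_i^2\ge\frac1{1024\,p}.\tag{6}$$

*Step 2: Each localized function creates a corner.* For $\sigma\in[1/8,7/8]$, define
$$w_\sigma(\tau)\triangleq\ell\,w_0\Big(\frac{\tau-\sigma}\ell\Big),\qquad z_i(\sigma)\triangleq\int w_\sigma\beta_i,$$
$$H(\sigma)\triangleq\max_{\theta\in\Theta}\int w_\sigma u_\theta=\sum_i|z_i(\sigma)|.$$
Let $i$ belong to $W=[a,a+\ell]$. For $\sigma\in[a-\ell,a+2\ell]$, we have $w_\sigma(\tau)=\tau-\sigma$ on $W$. The choice of $\varsigma_1$ therefore gives
$$z_i(a-\ell)\ge\ell\mu_i/2,\qquad z_i(a+2\ell)\le-\ell\mu_i/2,\qquad z_i'(\sigma)\le-\mu_i/2.$$
Thus, $z_i$ has a zero in $[1/5,4/5]$ at which $|z_i'|\ge\mu_i/2$. The jump of $H'$ at $\sigma$ is
$$\Delta(\sigma)=2\sum_{i\colon z_i(\sigma)=0}|z_i'(\sigma)|.$$
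Hence, (6) implies
$$\sum_{\sigma\in[1/5,4/5]}\Delta(\sigma)^2\ge\frac1{1024\,p}.\tag{7}$$

*Step 3: Corners force variation.* For each $\theta\in\Theta$, the second derivative of $\sigma\mapsto\int w_\sigma u_\theta$ is at most $C_2\triangleq\|w_0''\|_1$ in magnitude. Thus, $H+C_2\sigma^2/2$ is convex. Also, $|H'|\le\|w_\sigma'\|_1\le C$.

Let $G\triangleq H'|H'|$. An upward jump $\Delta$ in $H'$ increases $G$ by at least $\Delta^2/2$. Hence, the chain rule for functions of bounded variation gives, as measures,
$${\rm d}G\ge-2C_2|H'|\,{\rm d}\sigma+\frac12\sum_\sigma\Delta(\sigma)^2\delta_\sigma,$$
where $\delta_\sigma$ is the unit mass at $\sigma$. Integrate this against a fixed smooth cutoff that is supported in $(1/8,7/8)$ and equals $1$ on $[1/5,4/5]$. Integrating the left side by parts and using $|G|\le C|H'|$ and (7) yields
$$\frac1p\le C\int_{1/8}^{7/8}|H'|.\tag{8}$$

*Step 4: Validity limits variation.* Let $\Lambda\triangleq\|w_\sigma^{(\rho)}\|_1=\ell^{2-\rho}\|w_0^{(\rho)}\|_1$. Let $H$ be differentiable at $\sigma$, and let $\theta$ attain the maximum in $H(\sigma)$. Then, $H'(\sigma)=-\int w_\sigma'u_\theta$.

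Take $(\hat u,\hat\omega)$ from Lemma 1. Since $\theta$ is a maximizer and $\hat\omega\in\operatorname{Tan}_\Theta(\theta)$, we have $\int w_\sigma u_{\hat\omega}\le0$. Thus, (3) and integration by parts give
$$H'(\sigma)\le-\int w_\sigma'u_\theta-\int w_\sigma u_{\hat\omega}=\int w_\sigma'e\le\int|w_\sigma^{(\rho)}|\,\eta'.$$
Integrating over $\sigma$ shows that the positive part of $H'$ has integral at most $\Lambda\eta(1)\le\Lambda\varepsilon$.

Next, applying accuracy to the maneuver $\operatorname{sgn}w_\sigma$, as in (5), gives
$$\|w_\sigma\|_1-\Lambda\varepsilon\le H(\sigma)\le\|w_\sigma\|_1,$$
where $\|w_\sigma\|_1$ does not depend on $\sigma$. Therefore,
$$\int_{1/8}^{7/8}|H'|\le2\Lambda\varepsilon+H(1/8)-H(7/8)\le3\Lambda\varepsilon\le C\varepsilon^{2/\rho}.$$
Combining this with (8) proves the second claim. ∎

Theorems 2 and 3 give matching orders. With the shift, the optimal number of coefficients is of order $\varepsilon^{-1/\rho}$. Without it, the optimal number is of order $\varepsilon^{-2/\rho}$.

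### B. GENERAL POLYTOPES

One might hope to do better with a basis that changes sign, or with a polytope other than $\mathcal U^p$. The next lemma rules this out for nonredundant plans. A matrix is *Metzler* if its off-diagonal entries are nonnegative. The proof is given in the appendix.

**Lemma 3.** Let $q(t)=v^\top{\rm e}^{Mt}b$, where $v,b\in\mathbb R^r$ are nonnegative, $M$ is Metzler, and ${\rm e}^{Mt}$ is bounded for $t\ge0$. Let $W=[1,1+\ell]$, where $0<\ell\le1/100$. If
$$\int_{[0,3]\setminus W}q<\frac1{100}\int_Wq,\tag{9}$$
then $r\ge0.9\,\ell^{-2}$.

**Theorem 4.** Let $\mathcal U=[-1,1]$, $\rho\in\{1,2\}$, and $\eta=0$. Consider a nonredundant plan with $\rho$-accuracy $\varepsilon$, where $\Theta$ is a polytope with $r$ facets. If $(\psi_{\rm m},\psi_{\rm t})$ is valid on every course of $\Sigma_\rho$, then
$$r\ge cT_0^2\,\varepsilon^{-2/\rho}.$$

*Proof.* Let $A$ be given by Theorem 1(a). Write $\Theta=\{\theta\colon S(\theta)\ge0\}$, where $S$ is affine and has one component per facet. Since $\Theta$ is a full-dimensional polytope, Farkas' lemma implies that every affine function that is nonnegative on $\Theta$ is a nonnegative combination of $S_1,\ldots,S_r$.

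By invariance, $S_j'A\theta\ge0$ on the $j$th facet. Checking the vertices shows that $S_j'A\theta+\kappa S_j(\theta)\ge0$ on $\Theta$ for large $\kappa$. Thus, $S'A\theta=MS(\theta)$ for a Metzler matrix $M$, and
$$S({\rm e}^{At}\theta)={\rm e}^{Mt}S(\theta).$$
The left side is bounded for $\theta\in\Theta$. Since ${\rm e}^{Mt}\ge0$ and $S(\theta)>0$ at interior points, ${\rm e}^{Mt}$ is bounded.

Farkas' lemma also gives $v\ge0$ such that $(1+\Phi(0)\theta)/2=v^\top S(\theta)$. Hence,
$$(1+u_\theta(\tau))/2=v^\top{\rm e}^{M\tau}S(\theta).$$
Apply Lemma 2 with $\varsigma=1/500$ and $W=[1/4,1/4+\ell]$; the case $\ell>1/400$ is again trivial. After the substitution $t=4\tau$, the pulse satisfies (9) with a window of length $4\ell$. Thus, Lemma 3 gives $r\ge0.9/(16\ell^2)$. ∎

The Poisson plan is nonredundant and has $2p$ facets, so this order is attained.

## VI. PLANS OF NEARLY LINEAR SIZE

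This section shows that Theorem 4 fails if $\Theta$ need not be a polytope, and also if the parameters may be redundant. We use the following result.

**Lemma 4** (Bogomolov, Fiorini, Maksimenko, and Pashkovich [16])**.** For fixed $k\ge2$, the cyclic polytope $\operatorname{conv}\{(i,i^2,\ldots,i^k)\colon i=1,\ldots,L\}$ is an affine image of a polyhedron defined by $O((\log L)^{\lfloor k/2\rfloor})$ inequalities.

**Theorem 5.** Assume $0\in\operatorname{int}\mathcal U$, and let $\delta\in(0,1)$ and $\nu>0$. For all small $\varepsilon$, there are shift-closed plans of each of the following types, with 1-accuracy $\varepsilon$ and $u_\theta(T)\in\delta\mathcal U$ for all $\theta\in\Theta$:

(a) A nonredundant plan with $d=O(\varepsilon^{-1})$.

(b) A plan for which $\Theta$ is a polytope, and both $d$ and the number of facets are $O(\varepsilon^{-1-\nu})$.

Both plans give a valid pair for every problem that satisfies Assumption 1 with this $\delta$.

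*Proof.* Constants in this proof may depend on $\mathcal U,\delta,\nu,T_0,T$. The last statement follows from Proposition 2.

To prove (a), let $\kappa\triangleq T^{-1}\ln(1/\delta)$. Let $\mathcal V_N$ consist of the functions ${\rm e}^{-\kappa\tau}P(\tau)$, where $P$ is an $\mathbb R^m$-valued, $T$-periodic trigonometric polynomial of degree at most $N$. Take the parameter set
$$\mathcal B\triangleq\{u\in\mathcal V_N\colon u([0,T])\subseteq\mathcal U\}.$$
Since $u(\tau+T)=\delta u(\tau)$, each $u\in\mathcal B$ is $\mathcal U$-valued on $[0,\infty)$, and $u(T)\in\delta\mathcal U$. Thus, $\mathcal B$ is invariant under $u\mapsto u(\cdot+t)$ for $t\ge0$, so the plan is shift closed.

The Jackson kernel $J$ is a nonnegative, $T$-periodic trigonometric polynomial of degree at most $N$. Over $[-T/2,T/2]$, it satisfies $\int J=1$ and $\int|\sigma|J(\sigma)\,{\rm d}\sigma=O(1/N)$ [17, Chapter 7]. Extend a maneuver from $[0,T)$ to $\mathbb R$ by $u^*(\tau+T)=\delta u^*(\tau)$, and define
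$$u(\tau)\triangleq\int_{-T/2}^{T/2}{\rm e}^{-\kappa\sigma}J(\sigma)u^*(\tau-\sigma)\,{\rm d}\sigma.$$
Since ${\rm e}^{\kappa\tau}u^*(\tau)$ is periodic, $u\in\mathcal V_N$.

For $\tau\in[0,T]$, the value $u^*(\tau-\sigma)$ is in $\mathcal U$ unless $\sigma\ge T-T_0$, and it is always in $\delta^{-1}\mathcal U$. The exceptional $\sigma$ have $J$-mass $O(1/N)$, so $u\in(1+O(1/N))\mathcal B$. Furthermore,
$$\mathcal I(u-u^*)(t)=\int_{-T/2}^{T/2} J(\sigma)\Big[{\rm e}^{-\kappa\sigma}\int_{-\sigma}^{t-\sigma}u^*-\int_0^tu^*\Big]{\rm d}\sigma=O(1/N).$$
Rescaling $u$ into $\mathcal B$ gives 1-accuracy $O(1/N)$ with $d=m(2N+1)$, which confirms (a).

To prove (b), write $\mathcal U=\{u\colon a_j^\top u\le1\text{ for all }j\}$. The gauge of $\mathcal B$ is
$$\|u\|_{\mathcal B}\triangleq\max_{j,\ \tau\in[0,T]}a_j^\top u(\tau),$$
which is comparable to $\|u\|_\infty$ on $[0,T]$. Bernstein's inequality gives $\|u^{(k)}\|_\infty=O(N^k)\|u\|_\infty$ on $\mathcal V_N$ for each fixed $k$.

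First, we approximate $\mathcal B$ by a polytope. Choose $k\ge2$ with $\nu(k+1)\ge14$. Divide $[0,T]$ into $\lceil N^{1+\nu/2}\rceil$ equal cells, and place $L=N^8$ equally spaced points in each cell. Let $\mathcal P$ be the set of $u\in\mathcal V_N$ such that, for each cell and each $j$, the degree-$k$ Taylor polynomial of $a_j^\top u$ at the left endpoint is at most $1-N^{-6}/2$ at these points. The Taylor error and the sampling error are both $O(N^{-7})\|u\|_{\mathcal B}$. Hence, for large $N$,
$$(1-N^{-6})\mathcal B\subseteq\mathcal P\subseteq\mathcal B.\tag{10}$$

Next, we describe $\mathcal P$ with few inequalities. For each cell and each $j$, the condition says that an affine function is nonnegative on the polytope in Lemma 4. The coefficients of this function depend affinely on $u$. By Lemma 4 and Farkas' lemma, the condition is equivalent to the existence of $O((\log N)^{k/2})$ nonnegative multipliers that satisfy one inequality and some linear equations.

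Let $\theta$ consist of $u$ and all multipliers. Intersect the resulting polyhedron with a box that contains a preimage of each vertex of $\mathcal P$. This gives a polytope $\Theta$ that projects onto $\mathcal P$. Its ambient dimension and its number of facets are $O(N^{1+\nu})$.

Finally, define the plan by $u_\theta(\tau)\triangleq{\rm e}^{-\tau/N}u(\tau)$, where $u\in\mathcal P$ is the projection of $\theta$. By (10) and part (a), it is admissible, satisfies $u_\theta(T)\in\delta\mathcal U$, and has 1-accuracy $O(1/N)$. For $h=N^{-4}$, Taylor's theorem gives
$$\tilde u\triangleq u+h(u'-u/N)=(1-h/N)\,u(\cdot+h)+O(h^2N^2).$$
Since $u(\cdot+h)\in\mathcal B$, it follows that $\|\tilde u\|_{\mathcal B}\le1-N^{-5}+O(N^{-6})$. Thus, (10) implies $\tilde u\in\mathcal P$ for large $N$. Let $\tilde\theta\in\Theta$ project to $\tilde u$, and let $\hat\omega=(\tilde\theta-\theta)/h$. Then, $\hat\omega\in\operatorname{Tan}_\Theta(\theta)$ and $u_{\hat\omega}=u_\theta'$, which confirms (b). ∎

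## VII. CONCLUDING REMARKS

The planning-time shift can be removed from a P-CBF, but not while keeping a spline plan and a guarantee that holds for all safe sets. For convex-combination plans, the one scalar $\gamma$ saves a square in the number of coefficients, and constraint tightening does not recover this saving. The Poisson plan attains the best order without a shift. Damped Fourier plans do better by giving up either a finite description of $\Theta$ or nonredundant parameters.

The results have three limitations. First, the lower bounds are worst-case statements over safe sets, so a smaller plan may be valid for a particular problem. Second, they do not cover a soft-minimum parameter set of finite sharpness, although Theorem 1 does. Third, Theorem 5(b) is asymptotic. Its construction has large constants and uses a barrier gain of order $\varepsilon^{-4}$, and no claim is made about its practical speed.

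## APPENDIX: PROOFS

*Proof of Theorem 2(a) and (b).* We use the averaging construction of Durrmeyer type; see [18] for the Poisson case. For that case, first retain all $\beta_i$, $i\ge1$, on $[0,\infty)$. For both bases, $\sum_i\beta_i=1$. Given a maneuver, extended by zero, set
$$\theta_i\triangleq\frac{\int\beta_iu^*}{\int\beta_i}\in\mathcal U.$$
Let $X_\sigma$ be a random variable with density $\sum_i\beta_i(\sigma)\beta_i(\cdot)/\int\beta_i$. For bounded $w$,
$$\int w(u_\theta-u^*)=\int_0^{T_0}u^*(\sigma)\,\mathbb E[w(X_\sigma)-w(\sigma)]\,{\rm d}\sigma.\tag{11}$$
Suppose that for some $h>0$,
$$\sup_{\sigma\le T_0}\mathbb E|X_\sigma-\sigma|^4=O(h^4),\qquad\int_0^{T_0}|\mathbb EX_\sigma-\sigma|\,{\rm d}\sigma=O(h^2).\tag{12}$$

For $\rho=1$, take $w=\mathbf 1_{[0,t]}$. The expectation in (11) is then at most
$$\mathbb P(|X_\sigma-\sigma|\ge|t-\sigma|)=O(\min\{1,h^4|t-\sigma|^{-4}\})$$
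in magnitude, and this has integral $O(h)$.

For $\rho=2$, take $w(\tau)=(t-\tau)_+$. The expectation is at most
$$|\mathbb EX_\sigma-\sigma|+\mathbb E(|X_\sigma-\sigma|-|t-\sigma|)_+$$
in magnitude. The second term is $O(\min\{h,h^4|t-\sigma|^{-3}\})$, so the integral is $O(h^2)$. Thus, (12) implies $\rho$-accuracy $O(h^\rho)$.

For B-splines with knot spacing $h=T/(p-1)$, we have $|X_\sigma-\sigma|\le2h$, and $\mathbb EX_\sigma=\sigma$ on $[h,T-h]$. Thus, (12) holds, which confirms (a).

For the Poisson basis, $\lambda X_\sigma$ is a sum of $1+Y$ independent unit exponentials, where $Y$ is Poisson with mean $\lambda\sigma$. Its $j$th cumulant is $(j-1)!+j!\,\lambda\sigma$, so (12) holds with $h=\lambda^{-1/2}$. Deleting the terms $i>p$ changes $u_\theta$ in $L^1$ by at most a constant times $\int_0^{T_0}\mathbb P(Y\ge p)\,{\rm d}\sigma$. This is $O(1/p)$ by Chebyshev's inequality, which confirms (b). ∎

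*Proof of Lemma 3.* The first step is the loop-erasure decomposition of a Markov chain (see [15, Chapter 9]), written algebraically. For a set $\pi$ of indices, let $M_\pi$ be $M$ with those rows and columns deleted. For $s>0$ and $i\ne j$, block inversion gives
$$[(sI-M)^{-1}]_{ij}=[(sI-M)^{-1}]_{ii}\sum_{l\ne i}M_{il}\,[(sI-M_{\{i\}})^{-1}]_{lj},$$
$$[(sI-M)^{-1}]_{ii}=\frac{\det(sI-M_{\{i\}})}{\det(sI-M)}.$$
Iterating shows that the Laplace transform of $q$ is a nonnegative combination of the functions
$$R_\pi(s)\triangleq\frac{\det(sI-M_\pi)}{\det(sI-M)},$$
where $\pi$ runs over the vertex sets of self-avoiding paths. Each $R_\pi$ is a product of diagonal resolvent entries of Metzler matrices. Hence, it is the transform of a nonnegative function $q_\pi$.

At least one $q_\pi$ satisfies (9). Let $\mu$ be the measure with density proportional to this $q_\pi$, normalized so that
$$\mu(W)=1,\qquad\mu([0,3]\setminus W)<0.01.$$

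Define $\kappa(t)\triangleq\operatorname{tr}{\rm e}^{Mt}-\operatorname{tr}{\rm e}^{M_\pi t}$. Since $M$ is Metzler, ${\rm e}^{M_\pi t}$ is nonnegative and entrywise at most the corresponding block of ${\rm e}^{Mt}$. Since ${\rm e}^{Mt}$ is bounded, $\operatorname{tr}{\rm e}^{Mt}\le r$. Thus, $0\le\kappa\le r$. Moreover, $-R_\pi'/R_\pi$ is the Laplace transform of $\kappa$. This gives
$$t\,\mu({\rm d}t)=(\kappa*\mu)({\rm d}t)\tag{13}$$
and
$$R_\pi(s)=R_\pi(1)\exp\int_0^\infty({\rm e}^{-st}-{\rm e}^{-t})\frac{\kappa(t)}t\,{\rm d}t.$$
Splitting this integral at $\ell$ shows that $\mu=\mu_1*\mu_2$. Here, $\mu_1$ is the infinitely divisible probability law on $[0,\infty)$ with Laplace transform
$$\exp\int_0^\ell({\rm e}^{-st}-1)\frac{\kappa(t)}t\,{\rm d}t,$$
and $\mu_2$ is a nonnegative, locally finite measure on $[0,\infty)$.

The mean and variance of $\mu_1$ are $m_1=\int_0^\ell\kappa$ and $m_2=\int_0^\ell t\kappa$. Since $0\le\kappa\le r$,
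$$\frac{m_1^2}{2r}\le m_2\le\ell m_1.\tag{14}$$

Next, we estimate $m_1$. Let $m_3\triangleq\int_\ell^{1+\ell}\kappa$. Evaluating (13) on $[1,1+2\ell]$, on $(1+\ell,2+2\ell]$, and on $W$, respectively, yields
$$m_1\le1.02\cdot1.01,\qquad m_3\le0.03,\qquad1\le1.01\,(m_1+m_3).$$
Thus, $0.96<m_1<1.04$. By (14) and Chebyshev's inequality, $\mu_1([0,1.9])>0.985$.

Let $Q$ be the supremum of the $\mu_1$-masses of intervals of length $\ell$. Since $\mu=\mu_1*\mu_2$,
$$1=\mu(W)\le Q\,\mu_2([0,1+\ell]),\qquad1.01>\mu([0,3])\ge0.985\,\mu_2([0,1+\ell]).$$
Hence, $Q>0.97$. The characteristic function of $\mu_1$ at frequency $1/\ell$ therefore has modulus at least
$$0.97\cos(1/2)-0.03>0.8.$$
On the other hand, this modulus equals
$$\exp\Big(-\int_0^\ell\big(1-\cos(t/\ell)\big)\frac{\kappa(t)}t\,{\rm d}t\Big)\le\exp\Big(-\frac{11\,m_2}{24\,\ell^2}\Big),$$
because $1-\cos z\ge11z^2/24$ for $|z|\le1$. Thus, $m_2\le\ell^2/2$, and (14) gives $r\ge m_1^2/\ell^2\ge0.9\,\ell^{-2}$. ∎
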